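# Class-Wise Sharpness Filtering: Recovering Most of Any Low-Rank Matrix from Corrupted Long-Tailed Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-tailed variants of Sharpness-Aware Minimization, such as Focal-SAM, give each class its own sharpness weight. We study what such weights can achieve in a factorized model. Real-valued labels are entries of a rank-$r$ instance–class matrix, sampled with known product frequencies. An adversary may overwrite a random fraction $\eta<1/2$ of them. This is robust PCA with missing entries, whose standard guarantees require incoherence.

We give a polynomial-time algorithm that adapts the weights to measured sharpness and needs no structural assumption beyond the rank. Take $n$ labels in expectation, $N$ rows and columns in total, and fixed $\eta$. Outside rows and columns of total frequency $O((r+\sqrt{\log N})\sqrt{N/n})$, the mean absolute error is within a constant factor of a given bound on the ordinary label noise.

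In particular, a fully observed $m\times m$ integer matrix with no ordinary noise is recovered exactly outside $O(r\sqrt m)$ rows and columns. Under the planted clique conjecture, this order is optimal in polynomial time for $\eta=1/3$ and $r\le\sqrt m$. We also recover every entry of an integer matrix when its row and column spaces contain no sparse vectors, the corrupted values are fixed in advance, the other labels are exact, and the sample is large enough.

## 1 Introduction

In long-tailed data, a few classes have many labels and most have few. One response is to flatten the loss landscape class by class. ImbSAM (Zhou et al., 2023a) applies Sharpness-Aware Minimization (SAM; Foret et al., 2021) to the tail alone. CC-SAM (Zhou et al., 2023b) perturbs each class separately. Focal-SAM (Li et al., 2025) obtains similar control cheaply, by weighting class-wise sharpness under one shared perturbation.

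These methods set their class parameters from class frequencies, which leaves open how much class weights can accomplish. The question is already hard when predictions are inner products of instance features and class vectors. A few classes or instances can then dominate the penalty. If labels can also be wrong, their large correct values look like outliers. The theory of robust PCA excludes this situation by assuming *incoherence*: no row or column carries much of the singular subspaces. We ask:

*Can class-wise weights, chosen efficiently from corrupted data, replace the incoherence assumption?*

We show that they can, apart from a small set of rows and columns. Our algorithm, Sharpness-Filtered Refitting (SFR), repeatedly fits a flat correction to the current model. When the correction is too sharp, it lowers the weights of the classes and instances responsible. A few badly predicted classes can escape detection in each round. The main step of the proof shows that these failures do not accumulate, although every round reuses the same labels.

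Our contributions are as follows:

- **Recovery without incoherence.** Under product sampling and randomly located corruptions, SFR learns any rank-$r$ matrix to the noise level outside an exceptional set. The bound on this set does not depend on the norm, conditioning or coherence of the matrix, or on the target accuracy (Thm. 4.1).
- **Matching limits under full observation.** The exceptional set has $O(r\sqrt m)$ rows and columns for randomly located corruptions. It has $O(rb)$ for $b$ arbitrary corruptions per row and column. The first order is optimal under planted clique for $\eta=1/3$ and $r\le\sqrt m$. The second is optimal unconditionally for $rb\le m$ (Thms. 4.2 and 4.4).
- **Exact recovery of the tail.** For integer matrices that are spread in the sense of Sec. 4.3, with corrupted values fixed in advance and no other noise, every entry is recovered. For constant spread and fixed $\eta$, this takes $O(Nr^4\log N)$ labels in total and $O(r^2\log N)$ per class and instance (Thm. 4.3).

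The results concern the factorized model with real-valued labels. We make no claim about deep networks and report no experiments.

## 2 Related Work

### 2.1 Sharpness and Class Weights

Li et al. (2025) bound the balanced risk by the Focal-SAM objective for bounded losses. Their weighted sum of class-wise sharpness is our starting point. Ding et al. (2024) connect flat factorizations to nuclear norm minimization under standard recovery assumptions.

Salakhutdinov & Srebro (2010) weight the nuclear norm by frequencies. Chen et al. (2015) show that weights help when they align leverage scores with the sampling rates. Wang et al. (2014) estimate such weights, with bounds that depend on the condition number. Lowering the weights of high-leverage rows is due to Cohen et al. (2015).

### 2.2 Low-Rank Recovery from Corrupted Entries

Candès et al. (2011) and Chandrasekaran et al. (2011) introduced the combination of absolute loss and nuclear norm that we use as a subroutine. Their guarantees assume incoherence, as do those of Hsu et al. (2011) and Chen et al. (2013). So does the recent order-optimal result of Yan et al. (2026) for uncorrupted completion. The approximation scheme of Cohen-Addad et al. (2024) for $\ell_0$ low-rank approximation needs no incoherence, but is polynomial only for fixed rank.

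The closest work is by Kelner et al. (2023), who complete 99% of the rows and columns of any low-rank matrix. We take from them the goal of partial recovery and the idea of iterating on the residual while dropping rows and columns. Their sample size is linear in $r$, whereas ours is quadratic. However, their error bound grows with the Frobenius norm of the noise, so it gives no guarantee under unbounded corruptions.

Three further ideas are borrowed. Our filter follows robust estimation (Diakonikolas et al., 2016), with a charging rule as in Bar-Yehuda & Even (1981). Rescaled $\ell_1$ regression on known features, used in App. B, is due to Diakonikolas et al. (2021). Our hardness proof extends the rank-one reduction of Chen (2015).

## 3 Motivation

### 3.1 Problem Setup

There are $m$ instances and $C$ classes, and $N=m+C$. The target $M\in\mathbb R^{m\times C}$ has rank at most $r$, where $r\ge1$. A *line* is a row or a column, and $\mathcal V$ is the set of lines.

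Each line $v$ has a known frequency $\pi_v>0$. The frequencies sum to one over rows and to one over columns. We write $\pi(S)=\sum_{v\in S}\pi_v$, and use the same convention for other quantities indexed by lines.

Entry $(i,j)$ is observed independently with probability $n\pi_i\pi_j\le1$. Each observed entry is independently *corruptible* with probability $\eta<1/2$, and is otherwise *trusted*. Put $\zeta=1-2\eta$. Let $\xi_{ij}$ be $1$, $-1$ or $0$ on trusted, corruptible and unobserved entries, respectively.

The learner sees labels $Y_{ij}$ on the observed set $\Omega$, but does not know which are trusted. Corruptible labels are arbitrary. Trusted labels satisfy

$$\sum_{\xi_{ij}=1}|Y_{ij}-M_{ij}|\le n\sigma. \tag{1}$$

The learner is given $r$, $n$, $\eta$, $\sigma>0$ and a bound $\Gamma\ge\max|M_{ij}|$. The bound $\Gamma$ affects only the running time. If trusted labels are exact, any $\sigma>0$ is valid.

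The population error outside a set of lines $\mathcal E$ is

$$L_{\mathcal D}(X;\mathcal E)=\sum_{i,j\notin\mathcal E}\pi_i\pi_j|X_{ij}-M_{ij}|.$$

For weights $\omega\in\mathbb R^{\mathcal V}$, let $(\omega\circ X)_{ij}=\omega_i\omega_jX_{ij}$. For $G\subseteq\mathcal V$, let $X_G$ be $X$ with all lines outside $G$ set to zero. The nuclear norm is $\|\cdot\|_*$.

### 3.2 Limitations of Fixed Class Weights

Write $X=PQ^\top$, with features $p_i$ and class vectors $q_j$. Add one shared perturbation $\epsilon\sim\mathcal N(0,\rho^2I)$ to all features. The mean squared loss of class $j$ rises by $\rho^2\|q_j\|^2$ in expectation. Thus $\|q_j\|^2$ is an average-case class-wise sharpness, and $\|p_i\|^2$ is its analogue for instances. The flattest factorization has weighted sharpness

$$\min_{PQ^\top=X}\frac12\Big(\sum_i\omega_i^2\|p_i\|^2+\sum_j\omega_j^2\|q_j\|^2\Big)=\|\omega\circ X\|_*. \tag{2}$$

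Focal weights with exponent $\gamma$ correspond to $\omega_j^2\propto\pi_j(1-\pi_j)^\gamma$.

**No fixed positive weights give exact recovery in general.** Consider minimizing any fixed weighted absolute loss plus (2). Let $M=xy^\top$, where $x$ and $y$ both have the form $(a,1,\dots,1)$, and set all corruptible labels to zero.

With probability at least $\eta$, entry $(1,1)$ is not trusted, so all labels lie in $[0,a]$. Comparison with $X=0$ shows that every minimizer has $X_{11}=O(a)$ as $a\to\infty$, while $M_{11}=a^2$. For integer $a$, Thm. 4.3 recovers this matrix with a sample size independent of $a$.

## 4 Methodology

### 4.1 Class-Wise Sharpness Filtering

Put $w_{ij}=(\pi_i\pi_j)^{-1/2}$ and $\|U\|_\pi=\sum_{ij}\sqrt{\pi_i\pi_j}\,|U_{ij}|$. Call $\xi$ **$(\alpha,\beta)$-stable** if, for every matrix $U$,

$$\sum_{ij}\xi_{ij}w_{ij}|U_{ij}|\ge\alpha\|U\|_\pi-\beta\|U\|_*. \tag{3}$$

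This says that trusted labels outvote corruptible ones, up to a sharpness penalty. It is the only property of $\xi$ that SFR needs.

Given a model $X$, weights $\omega$ and retained lines $G$, SFR fits a correction $Z=Z_G$ in weighted coordinates by minimizing

$$\sum_{(i,j)\in\Omega;\ i,j\in G}w_{ij}\big|Z_{ij}-\omega_i\omega_j(Y_{ij}-X_{ij})\big|+2\beta\|Z\|_*. \tag{4}$$

It uses two scores. For a row $i$, they are

$$h_i(Z)=\big[(ZZ^\top)^{1/2}\big]_{ii},\qquad \ell_i(A)=\big[AA^\top(I+AA^\top)^{-1}\big]_{ii}.$$

For columns, transpose the matrices. The score $h_v$ is the sharpness of line $v$ in the flattest factorization of $Z$, and $h(\mathcal V)=2\|Z\|_*$. The score $\ell_v$ is its ridge leverage. We have $\ell(\mathcal V)=2\operatorname{ed}(A)$, where the effective dimension $\operatorname{ed}(A)$ is the sum of $s^2/(1+s^2)$ over the singular values $s$ of $A$.

Lines are selected by **charging**. Each line $v$ holds a credit, and *refilling* resets it to $\pi_v$. To charge with given scores, subtract a common multiple of the scores from the credits, taking the largest multiple that keeps all credits nonnegative. Then select one line with positive score and zero credit.

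### 4.2 Optimizing the Model and the Weights

Set

$$K=300r,\qquad \delta=2^{27}\frac{r\beta}{\alpha},\qquad u_v=\sqrt{\frac{K\beta\pi_v}{4n\sigma}}.$$

Let $T_0$ be the least positive integer with $4^{T_0}\ge\beta\sqrt r\,\Gamma/(4n\sigma)$, and let $T=\lceil T_0/\delta\rceil$. Program (4) is always solved to additive accuracy $\beta K/2$. We have not optimized the constants.

**Algorithm 1 (SFR).** Start with $X=0$ and $\omega=2^{-T_0}u$. For $t=1,\dots,T$:

1. **Fit.** Set $G=\mathcal V$, refill all credits and solve (4). While $\|Z\|_*>8K$, charge with $h(Z)$, remove the selected line from $G$, and solve (4) again.
2. **Merge.** Set $X\leftarrow X+\omega^{-1}\circ Z$ and record $X^{(t)}=X$. Multiply $\omega_v$ by $2^{-13}$ for each $v\notin G$.
3. **Compress.** Refill all credits. While $\operatorname{ed}(\omega\circ X)>6r$, charge with $\ell(\omega\circ X)$, halve the weight of the selected line, and refill its credit. Then update $X$ by setting to zero all singular values of $\omega\circ X$ that are at most $1$.
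4. **Raise.** Set $\omega_v\leftarrow\min(2\omega_v,u_v)$ for every $v$.

Return the entrywise median $\widehat X$ of $X^{(1)},\dots,X^{(T)}$.

### 4.3 Generalization Ability of SFR

Below, $c$ denotes a sufficiently large absolute constant. Polynomial time means polynomial in $N$ and the bit length of the input. Define the set of very rare lines

$$\mathcal R=\Big\{v:\pi_v<\sqrt{\log N/(nN)}\Big\},\qquad\text{so that}\quad \pi(\mathcal R)\le\sqrt{N\log N/n}.$$

**Theorem 4.1 (Random locations).** *In the model of Sec. 3.1, run SFR on the lines outside $\mathcal R$ with $\alpha=\zeta n$ and $\beta=c\sqrt{nN}$. With probability at least $1-N^{-2}$ over $\xi$, the following holds for all $M$ of rank at most $r$ with entries bounded by $\Gamma$, and all labels satisfying (1). SFR runs in polynomial time, and there is a set of lines $\mathcal E\supseteq\mathcal R$ with*

$$\pi(\mathcal E)\le\pi(\mathcal R)+O\Big(\frac r\zeta\sqrt{\frac Nn}\Big),\qquad L_{\mathcal D}(\widehat X;\mathcal E)\le\frac{448\,\sigma}{\zeta}.$$

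**Theorem 4.2 (Arbitrary locations).** *Let an $m\times m$ matrix of rank at most $r$ be fully observed, so that $\pi_v=1/m$ and $n=m^2$. Suppose each line has at most $b\ge1$ corruptible entries, placed arbitrarily, and (1) holds. With $\alpha=m^2$ and $\beta=2mb$, SFR achieves $L_{\mathcal D}(\widehat X;\mathcal E)\le448\sigma$ in polynomial time, for a set $\mathcal E$ of $O(rb)$ lines.*

These theorems have the following consequences:

- **The adversary may see everything.** It may choose both $M$ and the corrupted values after seeing $\xi$.
- **Exactness costs only time.** If $M$ is integer and trusted labels are exact, take $\sigma$ small enough that every error outside $\mathcal E$ is below $1/2$, and round.
- **Full observation leaves few exceptions.** For a fully observed $m\times m$ matrix, $\mathcal R$ is empty and Thm. 4.1 gives $|\mathcal E|=O(r\sqrt m/\zeta)$.

SFR does not identify $\mathcal E$, and a set of small frequency may contain many tail classes. The next theorem removes $\mathcal E$. Call $M$ **$\mu$-spread** if every nonzero vector in its column space or row space has a support of frequency at least $\mu$. This condition ignores magnitudes, so it allows arbitrarily coherent matrices.

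**Theorem 4.3 (Exact recovery).** *In the model of Sec. 3.1, let $M$ be a fixed $\mu$-spread integer matrix of rank $r$, with $\mu$ known. Suppose trusted labels are exact, and corruptible labels come from an arbitrary matrix fixed before sampling. If*

$$n\ge\frac{c\,Nr^4\log N}{\mu^2\zeta^4}\qquad\text{and}\qquad n\pi_v\ge\frac{c\,r^2\log N}{\mu\zeta^2}\quad\text{for all }v,$$

*then a randomized polynomial-time algorithm outputs $M$ with probability at least $1-1/N$.*

The tail enters only through the second condition. As an example, an $m\times m$ matrix of rank $r\le m/2$ whose $r\times r$ minors are all nonzero is $1/2$-spread under uniform frequencies.

### 4.4 Optimality

We use the planted clique conjecture in the following form. Let $\kappa=o(\sqrt m)$, and plant in $G(2m,1/2)$ a clique that contains each vertex independently with probability $\kappa/m$. Then no randomized polynomial-time test distinguishes the result from $G(2m,1/2)$ with vanishing error.

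**Theorem 4.4.** *Consider fully observed matrices $M\in\{0,1\}^{m\times m}$ of rank at most $r$.*

*(a) Let $r\le\sqrt m$, and flip each entry independently with probability $1/3$. Under the planted clique conjecture, no polynomial-time algorithm recovers every such $M$ outside $o(r\sqrt m)$ lines with probability $1-o(1)$.*

*(b) Let $rb\le m$, and allow $b$ arbitrary corruptions per line. No algorithm can guarantee recovery outside fewer than $rb/2$ lines.*

## 5 Conclusion

In a factorized model, weights that respond to measured sharpness recover most of any low-rank target from corrupted labels. Under full observation, the number of lines lost matches the lower bounds of Thm. 4.4. We do not know whether the power $r^4$ in Thm. 4.3 is necessary, or whether similar guarantees hold for categorical labels.

# Appendix

## A Proof of Thms. 4.1 and 4.2

### A.1 Framework of the Proof

**Goal.** Both theorems follow from one deterministic statement. It needs only that the frequencies sum to *at most* one on each side, so it also applies after lines are discarded.

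**Theorem A.1.** *Suppose that $\xi$ is $(\alpha,\beta)$-stable with $\alpha,\beta>0$, that $M$ has rank at most $r$ and entries bounded by $\Gamma$, and that (1) holds. Then SFR runs in time polynomial in the input length, $\alpha/\beta$ and $1/\min_v\pi_v$. For some set of lines $\mathcal E$,*

$$\pi(\mathcal E)\le2^{17}\delta,\qquad L_{\mathcal D}(\widehat X;\mathcal E)\le448\,n\sigma/\alpha.$$

**Framework.** For the analysis only, give each line an integer *debt* $k_v\ge0$, initially zero. Put $D_v=2^{-k_v}$, and call lines with positive debt *debtors*. We maintain the following invariant at the start of every round:

$$\operatorname{rank}X\le12r,\qquad\|D\circ\omega\circ(M-X)\|_*\le K. \tag{5}$$

It holds initially by the choice of $T_0$, because $\|\sqrt\pi\circ M\|_*\le\sqrt r\,\Gamma$. The proof has four parts:

1. Step 1 removes lines whose total frequency is at most a constant times that of the debtors (Lem. A.3).
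2. The correction is accurate on the retained lines, except for a hidden set of frequency at most $\delta$. This holds however many debtors there are (Lem. A.5).
3. Only the hidden set takes on new debt, and (5) is restored (Lem. A.7).
4. Every decrease of a weight is paid for by debt, so most lines have full weight in most rounds.

We use Mirsky's inequality: the $\ell_1$ distance between the sorted singular values of $A$ and $A'$ is at most $\|A-A'\|_*$. We also use that $\|d\circ A\|\le(\max_v|d_v|)^2\|A\|$ in the nuclear and Frobenius norms.

### A.2 Analysis of the Fitting Step

Fix a round in which (5) holds. Let $B$ be the set of debtors, and put $\Delta=\omega\circ(M-X)$. Then $\operatorname{rank}\Delta\le13r$.

**Lemma A.2.** *Let $Z$ be the computed solution of (4). Let $d\in[0,1]^{\mathcal V}$ vanish outside $G$, and put $U=d\circ(\Delta-Z)$. Then*

$$\alpha\|U\|_\pi+2\beta\|Z\|_*\le\beta\|U\|_*+2\beta\|Z+U\|_*+\beta K. \tag{6}$$

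*Proof.* Compare $Z$ with the feasible point $Z+U$. Since $d_id_j\in[0,1]$,

$$|Z_{ij}+U_{ij}-\Delta_{ij}|=|Z_{ij}-\Delta_{ij}|-|U_{ij}|.$$

On a trusted entry, the absolute residual in (4) therefore changes by at most $-|U_{ij}|+2\omega_i\omega_j|Y_{ij}-M_{ij}|$. On a corruptible entry it changes by at most $|U_{ij}|$.

As $\omega\le u$, we have $w_{ij}\omega_i\omega_j\le K\beta/(4n\sigma)$. By (1) and (3), the loss in (4) changes by at most $-\alpha\|U\|_\pi+\beta\|U\|_*+\beta K/2$. Since $Z$ is optimal up to $\beta K/2$, inequality (6) follows. ∎

**Lemma A.3.** *The set $E$ of lines removed in Step 1 satisfies $\pi(E)\le64\pi(B)$.*

*Proof.* Consider any charge, and put $z=\|Z\|_*>8K$. Apply Lem. A.2 with $d$ the indicator of $F=G\setminus B$. By (5), $\|\Delta_F\|_*\le K$. Hence $\|U\|_*\le K+z$ and

$$\|Z+U\|_*\le K+\|Z-Z_F\|_*.$$

Write $Z=PQ^\top$, where the rows of $P$ and $Q$ have squared norms $h_v$. The matrix $Z-Z_F$ consists of the rows in $B$ and the remaining part of the columns in $B$. Bound each part by the product of the Frobenius norms of its factors. This gives $\|Z-Z_F\|_*\le\sqrt{2h(B)z}$.

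Now (6) yields $z\le4K+2\sqrt{2h(B)z}$. Since $z>8K$, we get $h(B)\ge z/32=h(\mathcal V)/64$.

Thus $B$ receives at least $1/64$ of every charge. It can receive at most $\pi(B)$ in total, and each removed line $v$ has received $\pi_v$. ∎

**Lemma A.4.** *For every matrix $V$ and $\tau>0$, there is $d\in(0,1]^{\mathcal V}$ such that $U=d\circ V$ satisfies*

$$|U_{ij}|\le\tau\sqrt{\pi_i\pi_j}\ \text{ for all }i,j,\qquad\tau\,\pi(\{v:d_v<1\})\le2\|U\|_*.$$

*Proof.* For a factorization $V=PQ^\top$ with $N$ columns, let $a_v$ be the squared norm of the factor row of line $v$. Minimize

$$\sum_v\big(d_v^2a_v-\tau\pi_v\log d_v^2\big)$$

jointly over $d$ and the factorization.

For a fixed factorization, the optimum is $d_v^2=\min(1,\tau\pi_v/a_v)$. The resulting function of $(P,Q)$ is continuous and coercive, so a joint minimizer exists. There $d_v^2a_v\le\tau\pi_v$, with equality when $d_v<1$. Cauchy–Schwarz gives the first claim.

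For fixed $d$ the factorization is optimal, so $\sum_vd_v^2a_v=2\|U\|_*$ by (2). This gives the second claim. ∎

**Lemma A.5.** *At the end of Step 1, there is $H\subseteq G$ with $\pi(H)\le\delta$ such that $F=G\setminus H$ satisfies*

$$\|(\Delta-Z)_F\|_{\mathrm F}^2\le r,\qquad\|(\Delta-Z)_F\|_\pi\le28\beta K/\alpha.$$

*Proof.* Apply Lem. A.4 to $V=(\Delta-Z)_G$ with $\tau=2^{-14}\alpha/\beta$. Put $H=\{v\in G:d_v<1\}$ and $x=\|U\|_*$. By (6) and the triangle inequality,

$$\alpha\|U\|_\pi\le\beta(3x+K),\qquad\text{so}\qquad\|U\|_{\mathrm F}^2\le\tau\|U\|_\pi\le2^{-14}(3x+K). \tag{7}$$

The matrix $U$ differs from $d\circ\Delta_G$, which has rank at most $13r$, by a matrix of nuclear norm at most $8K$. By Mirsky's inequality, its singular values after the first $13r$ sum to at most $8K$. Hence

$$x\le\sqrt{13r}\,\|U\|_{\mathrm F}+8K.$$

If $x>9K$, then $x/9<\sqrt{52\cdot2^{-14}rx}$. This forces $x<r$, a contradiction.

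So $x\le9K$, and $\pi(H)\le18K/\tau\le\delta$. Since $(\Delta-Z)_F=U_F$, both norm bounds follow from (7). ∎

### A.3 Restoring the Invariant

**Lemma A.6.** *For every matrix $A$ and set of lines $B$, we have $\operatorname{ed}(A)\le\operatorname{ed}(A_{\mathcal V\setminus B})+\ell(B)$, where $\ell=\ell(A)$.*

*Proof.* The score of a row $a$ is $a^\top(I+A^\top A)^{-1}a$. The column scores form the diagonal of $I-(I+A^\top A)^{-1}$. Each family sums to $\operatorname{ed}(A)$.

Deleting rows decreases $A^\top A$ in the semidefinite order. The remaining row scores do not decrease, so $\operatorname{ed}$ falls by at most the sum of the deleted scores. The column scores do not increase. Now delete the columns in $B$ and repeat the argument. ∎

We update debts by three rules:

- In Step 2, add $13$ to the debt of each line in $H$.
- In Step 3, cancel one unit of a debtor's debt whenever its weight is halved.
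- In Step 4, cancel one unit of every debtor's debt.

**Lemma A.7.** *The current debtors receive at least $1/4$ of every charge in Step 3. Invariant (5) holds after Step 4.*

*Proof.* Let $V=D\circ(\Delta-Z)$, using the debts from the start of the round. Then $\|V\|_*\le9K$. Step 2 multiplies $D_v\omega_v$ by $2^{-13}$ on $E\cup H$ and leaves it unchanged on $F$. After that step,

$$D\circ\omega\circ(M-X)=V_1+V_2,\qquad\|V_1\|_{\mathrm F}^2\le r,\quad\|V_2\|_*\le r. \tag{8}$$

Indeed, take $V_1=V_F$ and use Lem. A.5. The remainder consists of the scaled rows and the remaining part of the scaled columns. Its nuclear norm is at most $2\cdot2^{-13}\cdot9K\le r$.

A halving in Step 3 either preserves or halves $D_v\omega_v$. So a decomposition (8) exists throughout the loop.

Let $B$ now denote the current debtors. Outside $B$, the matrix $\omega\circ X$ equals $\omega\circ M-V_1-V_2$. By Eckart–Young, a matrix within Frobenius distance $\sqrt r$ of rank $r$ has effective dimension at most $2r$. The map $s\mapsto s^2/(1+s^2)$ is $1$-Lipschitz, so $V_2$ adds at most $r$ by Mirsky's inequality.

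Lem. A.6 therefore gives $\operatorname{ed}(\omega\circ X)\le3r+\ell(B)$. When the left side exceeds $6r$, this implies $\ell(B)\ge\ell(\mathcal V)/4$, which is the first claim.

When the loop ends, $\operatorname{ed}(\omega\circ X)\le6r$. Truncation thus leaves rank at most $12r$ and removes a matrix of squared Frobenius norm at most $12r$. The new matrix $D\circ\omega\circ(M-X)$ has rank at most $13r$. Projecting its three summands onto its column space bounds its nuclear norm by

$$\sqrt{13r}\,\big(\sqrt r+\sqrt{12r}\big)+r\le18r.$$

Step 4 multiplies each $D_v\omega_v$ by at most $4$. The norm is then at most $288r\le K$. ∎

### A.4 Proof of Thm. A.1

Count every unit of debt, and every halving, with the frequency of its line. By Lem. A.5, the total debt created is at most $\Lambda=13\delta T$.

**Removed lines.** A debtor at the start of a round had one unit cancelled in the preceding Step 4. Hence $\sum_t\pi(B_t)\le\Lambda$, where the subscript indicates the round. Lem. A.3 gives $\sum_t\pi(E_t)\le64\Lambda$.

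**Halvings in Step 3.** For each line $v$, divide its time in the loop into periods that begin at its refills. Within a period, $v$ is charged at most $\pi_v$ and its debt is constant.

A period in which $v$ is a debtor can be matched to a distinct unit of its debt. If the period ends with a halving, use the unit cancelled then. Otherwise use the unit due in the next Step 4.

So debtors receive total charge at most $\Lambda$, and by Lem. A.7 all lines receive at most $4\Lambda$. Halving $v$ requires a charge of $\pi_v$, so these halvings total at most $4\Lambda$. The argument applies to every finite initial part of the run, which also proves that the loops terminate.

Including Step 2, all halvings total at most $(13\cdot64+4)\Lambda=836\Lambda$.

**The exceptional set.** Call $v$ *off* in round $t$ if $v\in E_t\cup H_t$, or if $\omega_v<u_v$ when the round starts.

The integer $\log_2(u_v/\omega_v)$ starts at $T_0$ and rises by one with each halving. Step 4 lowers it by one in every round that starts with $\omega_v<u_v$. The number of such rounds is thus at most $T_0$ plus the number of halvings of $v$. Therefore

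$$\sum_t\pi(\text{lines off in round }t)\le2T_0+836\Lambda+64\Lambda+\delta T\le2^{14}\delta T.$$

Let $\mathcal E$ consist of the lines that are off in more than $T/8$ rounds. Then $\pi(\mathcal E)\le2^{17}\delta$.

**The error.** If neither $i$ nor $j$ is off in round $t$, then $(\Delta-Z)_{ij}=u_iu_j(M-X^{(t)})_{ij}$. Lem. A.5 gives

$$\sum_{i,j\text{ not off}}\pi_i\pi_j|M_{ij}-X^{(t)}_{ij}|\le\frac{4n\sigma}{K\beta}\cdot\frac{28\beta K}{\alpha}=\frac{112\,n\sigma}{\alpha}. \tag{9}$$

Fix $i,j\notin\mathcal E$. In at least $3T/4$ rounds, neither line is off. In at least $T/2$ rounds, the error at $(i,j)$ is at least that of the median. At least $T/4$ rounds have both properties. Summing (9) over rounds gives $L_{\mathcal D}(\widehat X;\mathcal E)\le448n\sigma/\alpha$.

**Running time.** SFR solves at most $(N+1)T$ convex programs. Since also $\pi(H)\le2$, the count above gives $O(T/\min_v\pi_v)$ halvings. Each merge or truncation changes $\omega\circ X$ by $O(r)$ in Frobenius norm. So all weights, their inverses and all entries are bounded by $2^{\mathrm{poly}}$, and the ellipsoid method solves each program in polynomial time.

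Spectral quantities can be computed to polynomially many bits, with the truncated matrix stored in factored form. The slack in the constants absorbs these rounding errors. ∎

### A.5 Proof of Thms. 4.1 and 4.2

We use two published facts. Write $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable.

**Symmetrization and contraction** (Ledoux & Talagrand, 1991, Lem. 6.3 and Thm. 4.12). Let the $\xi_e$ be finitely many independent bounded variables, and let the $\varepsilon_e$ be independent random signs. For a bounded set of vectors $\mathcal T$ and $q\ge1$,

$$\Big\|\sup_{x\in\mathcal T}\Big|\sum_e(\xi_e-\mathbb E\xi_e)|x_e|\Big|\Big\|_{L^q}\le4\Big\|\sup_{x\in\mathcal T}\Big|\sum_e\varepsilon_e|\xi_e|x_e\Big|\Big\|_{L^q}. \tag{10}$$

**Norm of a random matrix** (Bandeira & van Handel, 2016, Cor. 3.12). Let $W$ be a symmetric $N\times N$ matrix with independent, symmetrically distributed entries on and above the diagonal. Suppose $|W_{ij}|\le a$ and $\max_i\sum_j\mathbb EW_{ij}^2\le s^2$. Then

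$$\Pr(\|W\|_{\mathrm{op}}\ge3s+t)\le Ne^{-t^2/(ca^2)}.$$

*Proof of Thm. 4.1.* Discard the lines in $\mathcal R$. The left side of (3) has expectation $\zeta n\|U\|_\pi$. Let $S$ be its largest absolute deviation over $\|U\|_*\le1$. By (10) and duality, $\|S\|_{L^q}$ is at most four times the $L^q$ norm of $\|W\|_{\mathrm{op}}$, where $W_{ij}=\varepsilon_{ij}|\xi_{ij}|w_{ij}$.

Here $\mathbb EW_{ij}^2=n$ and $|W_{ij}|\le\sqrt{nN/\log N}$. Apply the second fact to the symmetric dilation of $W$. For $q=\lceil2\log N\rceil$, this gives $\|S\|_{L^q}=O(\sqrt{nN})$.

By Markov's inequality, $S\le e\|S\|_{L^q}$ with probability at least $1-N^{-2}$. On this event (3) holds by homogeneity, and Thm. A.1 applies. ∎

*Proof of Thm. 4.2.* A matrix with entries in $[-1,1]$ and at most $b$ nonzero entries per line has operator norm at most $b$. Hence $\sum_{\xi_{ij}=-1}|U_{ij}|\le b\|U\|_*$. Since $w_{ij}=m$, condition (3) holds with $\alpha=m^2$ and $\beta=2mb$. Apply Thm. A.1. ∎

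## B Proof of Thm. 4.3

We recover each entry $(i_0,j_0)$ separately. We first learn features without its row and column, and then regress those two lines on the features.

**Learning features.** Run SFR without $\mathcal R$, $i_0$ and $j_0$, taking $\sigma$ small enough for rounding. Round the output and pad it with zeros to get $\widehat M$.

Stability is preserved when lines are discarded. Also, summing $n\pi_i\pi_j\le1$ along a line gives $\pi_v\le N/n$. So on the event of Thm. 4.1, the lower bound on $n$ ensures that $\widehat M=M$ outside a set $\mathcal E\ni i_0,j_0$ with

$$\pi(\mathcal E)\le\zeta\mu/(1000r). \tag{11}$$

The matrix $\widehat M$ is independent of the sampling in row $i_0$ and column $j_0$, because the corrupted values were fixed in advance. Condition on any $\widehat M$ for which such a set $\mathcal E$ exists, and fix one.

Draw $\lceil20r/\mu\rceil$ rows and as many columns independently from $\pi$. Until the drawn rows of $M$ span its row space, each draw raises their rank with probability at least $\mu$. By Markov's inequality they span it with probability at least $0.95$. The same holds for columns.

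By (11), with probability at least $0.85$ both samples span and also avoid $\mathcal E$. Call such a draw *good*. For a good draw, the sampled block of $\widehat M$ contains an invertible $r\times r$ submatrix $A=M_{I,J}$, and

$$M_{ij}=\langle p_i,q_j\rangle,\qquad p_i=M_{i,J}^\top,\quad q_j=A^{-1}M_{I,j}.$$

Define $\hat p_i$ and $\hat q_j$ in the same way from $\widehat M$. They are correct outside $\mathcal E$. We show how to recover $q_{j_0}$; the argument for $p_{i_0}$ is symmetric.

**Rescaling.** Start with $a_i=1$ for all rows. Put $\Sigma=\sum_i\pi_ia_i^2\hat p_i\hat p_i^\top$ and $R^2=4r/\mu$. While some row has $a_i^2\hat p_i^\top\Sigma^{-1}\hat p_i>R^2$, halve $a_i^2$ and update $\Sigma$.

Let $g$ be the number of halvings so far, counted with frequencies. By the matrix determinant lemma, $\det\Sigma$ is at most $e^{-2rg/\mu}$ times its initial value.

The rows halved more than $2g/\mu$ times have frequency at most $\mu/2$. Since $M$ is $\mu$-spread, the features of the other rows outside $\mathcal E$ span $\mathbb R^r$. They are rational with polynomial bit length, so $\det\Sigma\ge2^{-2rg/\mu}\,2^{-\mathrm{poly}}$. As $e>2$, the loop ends after polynomially many steps.

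The vectors $x_i=a_i\Sigma^{-1/2}\hat p_i$ now satisfy $\|x_i\|\le R$ and $\sum_i\pi_ix_ix_i^\top=I$. In particular, $\sum_i\pi_i|\langle x_i,y\rangle|\ge1/R$ for every unit vector $y$.

**Regression.** Minimize

$$\sum_{i:(i,j_0)\in\Omega}a_i|\langle\hat p_i,q\rangle-Y_{ij_0}|$$

over $q\in\mathbb R^r$. Put $\xi_i'=\xi_{ij_0}$ for $i\notin\mathcal E$, and $\xi_i'=-|\xi_{ij_0}|$ otherwise. By the triangle inequality, $q_{j_0}$ is the unique minimizer provided that

$$\sum_i\xi_i'|\langle x_i,y\rangle|>0\quad\text{for every unit vector }y. \tag{12}$$

Let $n_0=n\pi_{j_0}$. By (11), the expectation of this sum is at least

$$n_0\big(\zeta/R-2R\,\pi(\mathcal E)\big)\ge n_0\zeta/(2R).$$

By (10), its largest deviation is controlled by the vector $\sum_i\varepsilon_i|\xi_i'|x_i$. The summands are independent and centered, have norm at most $R$, and have total second moment $n_0r$. Bernstein's inequality (Tropp, 2012, Thm. 1.6) bounds the probability that this vector has norm at least $t$ by

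$$(r+1)\exp\Big(-\frac{t^2}{2n_0r+2Rt/3}\Big).$$

Taking moments of order $\log N$, the deviation is $O(\sqrt{n_0r\log N}+R\log N)$ with probability at least $1-N^{-c'}$, for any chosen constant $c'$. The lower bound on $n\pi_{j_0}$ makes this smaller than $n_0\zeta/(2R)$, which proves (12).

**Amplification.** Repeat the draw $O(\log N)$ times, aborting any trial that fails or exceeds the polynomial time bound. Output the most frequent value of $\langle p_{i_0},q_{j_0}\rangle$. With probability at least $1-N^{-3}$, most draws are good and both regressions succeed for every good draw. A union bound over the $mC\le N^2/4$ entries and the stability event completes the proof. ∎

## C Proof of Thm. 4.4

### C.1 Proof of Part (a)

Suppose an algorithm succeeds outside $s=o(r\sqrt m)$ lines. Choose $\kappa=o(\sqrt m)$ with $\max(s/r,m^{1/3})=o(\kappa)$. Given a graph on $2m$ vertices, let $A$ be the $m\times m$ adjacency block between its two halves.

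**The instance.** Define $\rho$ by $\rho=(1-(r-1)\rho)\kappa/m$. Independently give each line one of the colors $2,\dots,r$, each with probability $\rho$, or leave it uncolored. In the planted case, regard the uncolored clique lines as having color $1$. Every color then has probability $\rho$.

Let $M_{ij}=1$ if $i$ and $j$ share a color, and $M_{ij}=0$ otherwise. Then $M$ has rank at most $r$. We generate the labels as follows:

- If $i$ or $j$ has a color in $\{2,\dots,r\}$, we know $M_{ij}$. Flip it with probability $1/3$ to obtain $Y_{ij}$.
- Otherwise, let $Y_{ij}$ be $A_{ij}$ times an independent Bernoulli$(2/3)$ variable.

In the planted case, $Y$ is $M$ with independent flips of probability $1/3$. The joint law of $Y$ and the coloring is invariant under permutations of the $r$ colors.

**Finding the blocks.** Run the algorithm on $Y$, and replace outputs outside $\{0,1\}$ by zero. While some $2\times2$ submatrix has exactly three ones, delete its four lines. The remaining bipartite graph has no induced four-vertex path, so its components are complete bipartite.

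Suppose the algorithm succeeded, and fix an exceptional set as a function of $M$ and the output. Since $M$ has no $2\times2$ submatrix with exactly three ones, every deletion removes an exceptional line. Call a line *spoiled* if it is exceptional or deleted. There are at most $5s$ spoiled lines.

If a color has an unspoiled row and an unspoiled column, then all its unspoiled lines lie in one component. That component contains no other unspoiled line.

For each color, count its spoiled lines together with the spoiled lines in its component, if it has one. These counts sum to at most $10s$. By symmetry and Markov's inequality, the count for color $1$ is $o(\kappa)$ with probability $1-o(1)$.

Since $r\rho=o(1)$, color $1$ has $(1+o(1))\kappa$ rows and as many columns, again with probability $1-o(1)$. So some component has at least $\kappa/2$ rows and $\kappa/2$ columns, and $A$ has density at least $3/4$ on it.

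**The test.** Accept if such a component exists. In the null case, Hoeffding's inequality and a union bound show that $A$ has a block of this kind with probability at most

$$\sum_{a,a'\ge\kappa/2}m^{a+a'}e^{-aa'/8}=o(1).$$

The test has vanishing error, contradicting the conjecture. ∎

### C.2 Proof of Part (b)

The labels $Y=0$ are consistent with $M=0$. They are also consistent with the matrix having $r$ all-ones diagonal blocks of size $b\times b$. These targets differ on $rb$ diagonal entries, and each line covers only one of them. Any output therefore needs at least $rb/2$ exceptional lines for one of the two targets. ∎
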